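# Convergence of Iterated Diffusion Maps for Arbitrary Smooth Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated diffusion map (IDM) of Berry and Harlim repeatedly re-embeds a data manifold, using kernels biased towards a feature $\mathcal H$. They showed that a geometric flow which idealizes the IDM removes the irrelevant variables when the data manifold is a product, and they left the general case open. We prove that the iteration itself converges for every smooth feature on every closed manifold. The result holds in the limit of large data, with positive diffusion times and finitely many coordinates at each step. The limit is the Reeb space of $\mathcal H$, and $\mathcal H$ identifies it isometrically with the feature manifold exactly when all level sets are connected. For step size $\tau$, it suffices that the diffusion times $s_k$ decrease and that $\sum s_k(1-\tau)^{-2k}$ is small. This sum gives the exact order of the distortion on a sphere. For submersions one may take $s_k=s\rho^k$ with any $\rho<1-\tau$ and $s$ small. This threshold is sharp: for $1-\tau\le\rho\le1$ the IDM diverges on a flat torus.

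## 1. Introduction

A quantity of interest often depends on only a few of the degrees of freedom in a data set, and these need not be prominent in the geometry of the data. We model the data by a closed connected $d$-dimensional submanifold $\mathcal M$ of Euclidean space, and the feature by a smooth map $\mathcal H:\mathcal M\to\mathbb R^n$. The aim is to deform $\mathcal M$ until only the variables seen by $\mathcal H$ remain.

Berry and Harlim [1] proposed to do this by iteration. Each step tilts the geometry towards $\mathcal H$ with a local kernel [2], and then realizes the new geometry with a diffusion map [3]. Treating each diffusion map as an exact isometry, they obtained a geometric flow. Their main result [1, Section 4.2] is that if $\mathcal M=\mathcal N\times\mathcal P$ and $\mathcal H$ is the projection to $\mathcal N$, then the flow shrinks $\mathcal P$ and preserves $\mathcal N$. They asked whether the feature is attracting in general, and what the exact criterion for convergence to it is [1, Sections 4.1 and 5].

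The main difficulty is that a diffusion map is not an exact isometry. The error of a single heat kernel embedding was computed by Bérard, Besson and Gallot [4]. Portegies [5] controlled it uniformly under bounds on Ricci curvature, injectivity radius and volume, and Ambrosio, Honda, Portegies and Tewodrose [6] treated nonsmooth spaces. These results cannot simply be iterated. Along the IDM the injectivity radius tends to zero, and the curvature can blow up near critical points of $\mathcal H$. Moreover, the error of each step involves two derivatives of the preceding errors. The recent recursive method of Kokot, Hemmady, Thiyageswaran and Meila [7] also adapts a kernel to estimated gradients, but it does so around one target point and has no embedding step. We know of no earlier convergence theorem for the IDM itself, even for products.

In this paper we remove both the product assumption and the assumption of exact isometry. The feature may be vector valued, its rank may vary, and its level sets may be singular. Theorem 4.1 shows that, under an explicit condition on the diffusion times, the IDM stays close to the flow for all iterations and converges. Theorem 4.4 identifies the limit and gives the criterion asked for in [1]. As in the analysis of [1], we work with the Laplacians obtained in the limit of large data and small bandwidth. Sampling error is not treated.

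In Section 2 we write the IDM as a recursion for Riemannian metrics and solve the idealized flow. In Section 3 we show that a diffusion map loses no derivatives of the metric, with a leading constant that does not depend on the number of derivatives. In Section 4 we prove convergence, describe the limit, and test the hypotheses on examples. Section 5 lists what remains open, and Appendix A treats the truncation to finitely many coordinates.

## 2. Background

Metrics are smooth unless stated otherwise. For a symmetric 2-tensor $T$ and a metric $g$ we write $|T|_g=\sup_{v\neq0}|T(v,v)|/g(v,v)$, where the supremum is over the whole tangent bundle. Inequalities between tensors are inequalities of quadratic forms.

### 2.1. The Geometry Produced by a Diffusion Map

Let $-\Delta_g\varphi_i=\lambda_i\varphi_i$, with the $\varphi_i$ orthonormal in $L^2(dV_g)$. The rescaled diffusion map of [1, Section 2.1], with time $s$ and cutoff $\Lambda\le\infty$, is
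$$\Phi^g_{s,\Lambda}(x)=(4s)^{1/2}(8\pi s)^{d/4}\big(e^{-s\lambda_i}\varphi_i(x)\big)_{0<\lambda_i\le\Lambda}.$$
Let $F_{s,\Lambda}(g)$ be the pullback of the Euclidean metric by this map, and put $F_s=F_{s,\infty}$. In terms of the heat kernel,
$$F_s(g)=4s(8\pi s)^{d/2}\,d_xd_y\,p_{2s}(x,y)\big|_{y=x}.$$
Thus $F_{as}(ag)=aF_s(g)$ for $a>0$, and $F_s(\phi^*g)=\phi^*F_s(g)$ for every diffeomorphism $\phi$.

We call $g$ *$(B,j)$-regular at scale $r$* if every point is the center of a chart $\psi$, defined on the unit ball $\mathbb B\subset\mathbb R^d$, in which $r^{-2}\psi^*g$ has eigenvalues in $[1/4,4]$ and $C^j$ norm at most $B$. This property passes to smaller scales. The next lemma is the expansion of [4], with the uniformity that we need.

**Lemma 2.1.** *There is $j_0=j_0(d)\ge2$ such that, if $g$ is $(B,j_0)$-regular at scale $r$ and $s\le r^2$, then*
$$\Big|F_s(g)-g-\tfrac{2s}{3}\big(\tfrac12\mathrm{Scal}_g\,g-\mathrm{Ric}_g\big)\Big|_g\le C\,\frac{s^2}{r^4},\tag{1}$$
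$$\Big|(8\pi s)^{d/2}p_{2s}(x,y)-e^{-d_g(x,y)^2/8s}\Big|\le C\,\frac{s}{r^2},\tag{2}$$
*where $C=C(d,B)$. In particular $|F_s(g)-g|_g\le Cs/r^2$.*

*Proof.* By scaling, let $r=1$. The injectivity radius is bounded below in terms of $d$ and $B$. Take the usual parametrix [8, Chapter 3],
$$P_t=\chi(d_g)\,(4\pi t)^{-d/2}e^{-d_g^2/4t}\sum_{j=0}^{d+1}t^ju_j,$$
with a fixed cutoff $\chi$. The transport equations for the $u_j$ involve finitely many derivatives of $g$. So, for $j_0$ large, $Q_t=(\partial_t-\Delta_x)P_t$ satisfies $|\nabla_x^a\nabla_y^bQ_t|\le C$ for $a,b\le1$ and $t\le2$. Duhamel's formula reads
$$(p_t-P_t)(\cdot,y)=-\int_0^te^{(t-t')\Delta}Q_{t'}(\cdot,y)\,dt'.$$
The maximum principle and Bochner's formula give $|e^{t\Delta}f|\le\sup|f|$ and $|\nabla e^{t\Delta}f|\le e^{Ct}\sup|\nabla f|$. Hence $p_t-P_t$ and its mixed derivative are $O(t)$. Both claims now follow by setting $t=2s$ and using $u_0(x,\exp_xv)=1+\frac1{12}\mathrm{Ric}(v,v)+O(|v|^3)$ and $u_1(x,x)=\mathrm{Scal}/6$. ∎

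### 2.2. Local Kernels and the Recursion for the Metric

Let $g_0$ be the metric of the original data, fix $\tau\in(0,1)$, and put
$$h(v,v)=|D\mathcal H\,v|^2.$$
The IDM uses the local kernel with inverse covariance $(1-\tau)I+\tau D\mathcal H^\top D\mathcal H$, computed in the current embedding. If that embedding induces the metric $g$, this quadratic form equals $(1-\tau)g+\tau h$ on tangent vectors. By [2], the kernel construction yields the Laplacian of this last metric. The IDM is therefore the recursion
$$\tilde g_k=(1-\tau)g_{k-1}+\tau h,\qquad \Phi_k=\Phi^{\tilde g_k}_{s_k,\Lambda_k},\qquad g_k=F_{s_k,\Lambda_k}(\tilde g_k),\qquad k\ge1.\tag{3}$$
Here $\Phi_k(x)$ is the position of the data point $x$ after $k$ iterations.

The matrix of $D\mathcal H$ changes with the embedding, but the tensor $h$ does not. So if each diffusion map were an isometry, (3) would have the solution
$$\bar g_k=\delta_k^2\,g_0+(1-\delta_k^2)\,h,\qquad \delta_k=(1-\tau)^{k/2}.\tag{4}$$
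For the same reason the flow of [1], read as an equation for tensors, is the linear equation $\dot g=h-g$. Its only equilibrium is $h$, and it attracts every initial metric. Since $h$ is usually degenerate, we must still show that the errors in (3) stay small relative to the collapsing metrics (4), and we must find the space that $h$ describes.

## 3. Derivatives of the Diffusion Metric

For a metric $\gamma$, define the Hölder norm at scale $\sqrt s$ by
$$\|T\|_{\gamma,s}=|T|_\gamma+\sup_c\Big(\frac{\sqrt s}{\mathrm{len}_\gamma\,c}\Big)^{1/2}\big|T(c(1))-\mathsf P_cT(c(0))\big|_\gamma,$$
where $c$ runs over nonconstant smooth curves and $\mathsf P_c$ is parallel transport. Suppose that $\gamma$ is $(B,1)$-regular at scale $\sqrt s$. Then only short curves matter, and in the regular charts $\mathsf P_c=I+O(\mathrm{len}_\gamma c/\sqrt s)$. So this norm is equivalent to the supremum over these charts of the $C^{1/2}$ norm of $s^{-1}\psi^*T$, taken either on $\mathbb B$ or on $\frac12\mathbb B$. The constants depend only on $d$ and $B$.

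The following is a tame estimate in the sense of [9]. Its proof turns invariance under diffeomorphisms into regularity, in the manner of Angenent's parameter trick [10]. What matters for us is that $L_1$ does not depend on $m$.

**Theorem 3.1.** *Given $d$ and $B$, there are positive constants $\eta,L_0,L_1,L_2,\dots$ with the following property. Let $\gamma$ be $(B,1)$-regular at scale $\sqrt s$, write $\|\cdot\|=\|\cdot\|_{\gamma,s}$, and let $g$ be a metric with $\|g-\gamma\|\le\eta$. Then $\|F_s(g)\|\le L_0$, and for all $m\ge1$ and all smooth vector fields $X_1,\dots,X_m$,*
$$\|\mathcal L_{X_1}\cdots\mathcal L_{X_m}F_s(g)\|\le L_1\|\mathcal L_{X_1}\cdots\mathcal L_{X_m}g\|+\sum_{|\Pi|\ge2}L_{|\Pi|}\prod_{I\in\Pi}\|\mathcal L_Ig\|.\tag{5}$$
*Here $\Pi$ runs over partitions of $\{1,\dots,m\}$, and $\mathcal L_I$ is the ordered product of the Lie derivatives $\mathcal L_{X_i}$ with $i\in I$. Moreover, for every regular chart $\psi$ and every $\Lambda$, the derivative of $s^{-1/2}\Phi^g_{s,\Lambda}\circ\psi$ has $C^{1/2}(\frac12\mathbb B)$ norm at most $L_0$.*

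*Proof.* By scaling, let $s=1$. We first extend $T\mapsto F_1(\gamma+T)$ to a bounded holomorphic map on the ball $\|T\|<2\eta$ of complex symmetric tensors of class $C^{1/2}$. All constants depend only on $d$ and $B$.

For $g=\gamma+T$, put $\omega=\det(\gamma^{-1}g)^{1/2}$ and $a=\omega g^{-1}$. These depend holomorphically on $T$, and they differ from $1$ and $\gamma^{-1}$ by $O(\eta)$ in $C^{1/2}$. Let $\mathcal A=-\omega^{-1}\mathrm{div}_\gamma(a\,d\,\cdot)$, acting in $L^2=L^2(dV_\gamma)$. For real smooth $T$ this is $-\Delta_g$. If $\eta$ is small, $z\ne0$ and $|\arg z|\le3\pi/4$, then
$$\Big|\int\big(a(du,d\bar u)+z\omega|u|^2\big)dV_\gamma\Big|\ge c\,\big(\|du\|_{L^2}^2+|z|\,\|u\|_{L^2}^2\big).$$
By the Lax–Milgram lemma, $(z+\mathcal A)^{-1}$ exists, is holomorphic in $T$, and has norm at most $C/|z|$ on $L^2$. The Dunford integral then defines $S=e^{-\mathcal A}$, holomorphic in $T$, with $\|\mathcal A^jS\|_{L^2\to L^2}\le C_j$.

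For $f\in L^2$, the functions $u_j=\mathcal A^jSf$ satisfy $-\mathrm{div}_\gamma(a\,du_j)=\omega u_{j+1}$. In a regular chart, the real and imaginary parts form a strongly elliptic system with coefficients bounded in $C^{1/2}$. The interior $L^q$ and Schauder estimates for such systems [11, Chapters 5 and 7] give, for $2\le q<\infty$,
$$\|u_j\|_{W^{1,q}}\le C\big(\|u_j\|_{L^2}+\|u_{j+1}\|_{L^q}\big),\qquad \|u_j\|_{C^{1,1/2}}\le C\big(\|u_j\|_{L^2}+\|u_{j+1}\|_{L^\infty}\big),$$
where the left sides are taken on a smaller ball. We alternate the first estimate with the Sobolev embedding, a number of times that depends only on $d$, and then apply the second. The result is
$$\|Sf\|_{C^{1,1/2}(\frac12\mathbb B)}\le C\|f\|_{L^2}.$$

By duality, $\partial_i(Sf)(x)=\int\xi_i(x)f\,dV_\gamma$, where $x\mapsto\xi_i(x)$ is bounded in $C^{1/2}(\frac12\mathbb B;L^2)$. For real smooth $T$ we have $\xi_i(x)=\omega\,\partial_ip_1(x,\cdot)$. This proves the last assertion of the theorem, because $\Phi^g_{1,\Lambda}(x)$ is a constant multiple of an orthogonal projection of $p_1(x,\cdot)\in L^2(dV_g)$. By the semigroup property it also gives
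$$F_1(g)_{ij}(x)=4(8\pi)^{d/2}\int\xi_i(x)\,\xi_j(x)\,\omega^{-1}dV_\gamma.$$
We use this formula to define $F_1(\gamma+T)$ for complex $T$. Then $\|F_1(\gamma+T)\|\le L_0$ on the whole ball.

The number $\partial_i(Sf)(x)$ is holomorphic in $T$, being a uniform limit of its mollifications. Hence $\xi_i(x)\in L^2$ and $F_1(\gamma+T)_{ij}(x)$ are holomorphic in $T$. By Cauchy's formula, a bounded map into $C^{1/2}$ whose point values are holomorphic is itself holomorphic. The Cauchy estimates now give $\|F_1^{(j)}(g)\|\le L_j$ for the $j$-th Fréchet derivative whenever $\|g-\gamma\|\le\eta$.

Finally, let $\phi^i_t$ be the flow of $X_i$. Since $g$ is smooth, $(\phi^1_{t_1})^*\cdots(\phi^m_{t_m})^*g$ is a smooth function of $(t_1,\dots,t_m)$ with values in $C^{1/2}$. Apply $\partial_{t_1}\cdots\partial_{t_m}$ at the origin to the identity $\phi^*F_1(g)=F_1(\phi^*g)$. The chain rule gives
$$\mathcal L_{X_1}\cdots\mathcal L_{X_m}F_1(g)=\sum_\Pi F_1^{(|\Pi|)}(g)\big[(\mathcal L_Ig)_{I\in\Pi}\big],$$
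and (5) follows. ∎

### 3.1. Regularity of the Collapsing Metrics

We will apply Theorem 3.1 with $\gamma=\bar g_k$, so we need the scale at which $\bar g_k$ is regular. Call a number $\mu$ *admissible* in either of the following cases:

- $\mu=(1-\tau)^2$, and $\mathcal H$ is any smooth map;
- $0<\mu<1-\tau$, and $\mathcal H$ is a submersion onto a closed submanifold $\mathcal N\subset\mathbb R^n$.

Fix an admissible $\mu$ and put
$$\kappa=\Big(\frac{\mu}{1-\tau}\Big)^{1/2}<1,\qquad r_k=\kappa^k\delta_k=\mu^{k/2},\qquad |T|_k=|T|_{\bar g_k}.$$
From now on constants may depend on $(\mathcal M,g_0)$, $\mathcal H$, $\tau$ and $\mu$, but never on $k$ or on the diffusion times. Given vector fields $V_1,\dots,V_q$ and a word $\beta=(\beta_1,\dots,\beta_j)$ of length $|\beta|=j$, we write
$$\mathcal L^\beta=\mathcal L_{V_{\beta_1}}\cdots\mathcal L_{V_{\beta_j}},\qquad D_k^\beta=\kappa^{k|\beta|}\mathcal L^\beta.$$

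**Lemma 3.2.** *There are vector fields $V_1,\dots,V_q$ and constants $c,B_j,C_j>0$ such that, for all $k\ge1$,*
$$|D_k^\beta\bar g_k|_k\le B_{|\beta|}.\tag{6}$$
*Moreover, every point is the center of a chart $\psi$ in which $(cr_k)^{-2}\psi^*\bar g_k$ has eigenvalues in $[1/2,2]$, and in which every smooth symmetric tensor satisfies*
$$\|(cr_k)^{-2}\psi^*T\|_{C^j(\mathbb B)}\le C_j\max_{|\beta|\le j}|D_k^\beta T|_k.\tag{7}$$

*Proof.* We obtain the $V_i$ by cutting off the coordinate fields of a finite atlas. We do this so that every point is the center of a coordinate ball of fixed radius on which the coordinate fields are among the $V_i$. The term $\delta_k^2\mathcal L^\beta g_0$ is bounded in $|\cdot|_k$, so (6) only requires an estimate for $h$.

In the first admissible case $\kappa^k=\delta_k$. The tensor $\mathcal L^\beta h$ is a sum of products $d(\mathcal L^{\beta'}\mathcal H_a)\otimes d(\mathcal L^{\beta''}\mathcal H_a)$ with $|\beta'|+|\beta''|=|\beta|$. Since $\bar g_k\ge\tau h$, the covector $d\mathcal H_a$ has $\bar g_k$-norm at most $\tau^{-1/2}$. Since $\bar g_k\ge\delta_k^2g_0$, any other fixed smooth covector field has norm $O(\delta_k^{-1})$. Thus $|\mathcal L^\beta h|_k\le C\delta_k^{-|\beta|}$, which gives (6).

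In the second case, Ehresmann's theorem gives trivializations $\mathcal H^{-1}(U)\cong U\times\mathcal P$. We use product coordinates $(y,z)$ and the fields $\chi(y)\partial_{y_i}$ and $\chi(y)\chi'(z)\partial_{z_j}$, where $\chi,\chi'$ are cutoffs. Each of these fields projects to a smooth field on $\mathcal N$. So $\mathcal L^\beta h$ is the pullback of a smooth tensor on $\mathcal N$, and $\pm\mathcal L^\beta h\le Ch$. This gives (6) again.

In the coordinate ball centered at $x$, let $G$ be the matrix of $\bar g_k(x)$ and put $\psi(w)=x+cr_kG^{-1/2}w$. We have $\|r_kG^{-1/2}\|\le Cr_k/\delta_k=C\kappa^k$. By (6) and Gronwall's inequality, $G/2\le\bar g_k\le2G$ on $\psi(\mathbb B)$ if $c$ is small. Each $\partial/\partial w_j$ is a combination of the coordinate fields with constant coefficients of size $O(\kappa^k)$. Since Lie derivatives along coordinate fields are partial derivatives, (7) follows. ∎

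In particular, $\bar g_k$ is regular of every order at scale $cr_k$, uniformly in $k$.

### 3.2. Norms Adapted to the Collapse

Assume that $s_1\ge s_2\ge\cdots$ and $\sqrt{s_k}\le cr_k$, and write $\|T\|_k=\|T\|_{\bar g_k,s_k}$.

**Lemma 3.3.** *Let $N_j=\max_{|\beta|\le j}|D_k^\beta T|_k$. Then*
$$\|T\|_k\le C(N_0N_1)^{1/2},\qquad N_j\le C_mN_0^{1-j/m}N_m^{j/m}\quad(0\le j\le m).\tag{8}$$
*There is also a constant $\Gamma$ such that $\|T\|_k\le\Gamma\|T\|_{k-1}$ for $k\ge2$.*

*Proof.* By (7), $\sqrt{s_k}\,|\nabla T|\le CN_1$. The difference in the definition of $\|T\|_k$ is therefore at most the smaller of $2N_0$ and $CN_1\,\mathrm{len}(c)/\sqrt{s_k}$. Taking the geometric mean gives the first inequality.

The second is proved by the Landau–Kolmogorov argument. By (6) and Gronwall's inequality, the flow $\phi_t$ of any $V_i$ satisfies $|\phi_t^*T'|_k\le e^{B_1}|T'|_k$ for $|t|\le\kappa^k$ and all $T'$. Taylor's formula for $\phi_t^*D_k^\beta T$ at $t=\theta\kappa^k$ gives
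$$N_j\le C(\theta^{-1}N_{j-1}+\theta N_{j+1}),\qquad 0<\theta\le1.$$
Choosing $\theta^2=N_{j-1}/N_{j+1}$ gives $N_j^2\le CN_{j-1}N_{j+1}$. Hence $\log N_j+C'j^2$ is convex in $j$, which proves the claim.

For $k\ge2$ we have $(1-\tau)\bar g_{k-1}\le\bar g_k\le2\bar g_{k-1}$. By (6) and (7), both metrics, rescaled as in Lemma 3.2, are uniformly elliptic with bounded first derivatives in the same charts. Their Hölder norms at scale $\sqrt{s_k}$ are therefore equivalent. Replacing $s_k$ by $s_{k-1}$ can only increase the norm. ∎

## 4. Convergence of the Iterated Diffusion Map

The natural candidate for the limiting distance is the pseudometric
$$d_{\mathcal H}(x,y)=\inf\big\{\mathrm{len}(\mathcal H\circ c):\ c\text{ is a Lipschitz curve in }\mathcal M\text{ from }x\text{ to }y\big\}.$$
Let $\mathcal R$ be the metric space obtained by identifying points at distance zero. We show first that the IDM converges to $\mathcal R$, and then we determine $\mathcal R$.

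### 4.1. The IDM Follows the Geometric Flow

**Theorem 4.1.** *Let $\mathcal M$ be closed and connected, let $\mathcal H:\mathcal M\to\mathbb R^n$ be smooth, let $\tau\in(0,1)$, and let $\mu$ be admissible. There are $\varepsilon_*,A,C_*>0$ with the following property. Suppose that $s_1\ge s_2\ge\cdots>0$, put $\varepsilon_k=s_k\mu^{-k}$, and assume that*
$$\sum_k\varepsilon_k\le\varepsilon_*,\qquad \frac{A}{s_k}\log\frac1{s_k}\le\Lambda_k\le\infty.$$
*Then every $\Phi_k$ in (3) is an embedding, $\frac12\bar g_k\le g_k\le2\bar g_k$, and*
$$\pm(g_k-\bar g_k)\le C_*\sum_{j=1}^k\varepsilon_j\Big((1-\tau)^kg_0+(1-\tau)^{k-j}h\Big).\tag{9}$$
*Moreover, $d_{g_k}\to d_{\mathcal H}$ uniformly on $\mathcal M\times\mathcal M$. In particular, $(\mathcal M,g_k)$ converges to $\mathcal R$ in the Gromov–Hausdorff sense.*

The idea is that one step multiplies the $m$-th derivatives of the error by a constant independent of $m$, while passing from $D_{k-1}^\beta$ to $D_k^\beta$ gains the factor $\kappa^m$. For large $m$ the highest derivatives therefore stay bounded, and interpolation controls the others.

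*Proof.* We take $\varepsilon_*\le\min(c^2,1/2)$, so that Section 3 applies. Let $\eta$ and $L_j$ be the constants of Theorem 3.1 for the metrics $\bar g_k$. Fix $m>j_0$ with
$$L_1\Gamma\kappa^m\le\tfrac12.$$
Put $E_k=g_k-\bar g_k$ and $R_k=g_k-\tilde g_k$, so that $E_0=0$ and
$$E_k=(1-\tau)E_{k-1}+R_k.\tag{10}$$
We prove by induction that
$$|R_k|_k\le C_*\varepsilon_k,\qquad \max_{|\beta|\le m}\|D_k^\beta E_k\|_k\le K.\tag{11}$$
The constants $C_*$ and $K$ specified below depend only on $m$ and on the constants of Sections 2 and 3. We choose $A$ after them, and $\varepsilon_*$ last.

*Lower derivatives.* Assume (11) for all indices less than $k$, and put $T=\tilde g_k-\bar g_k=(1-\tau)E_{k-1}$. Since $(1-\tau)^{k-j}\bar g_j\le\bar g_k$, equation (10) gives $|T|_k\le C_*\varepsilon_*$. By Lemma 3.3,
$$\|D_k^\beta T\|_k\le\Gamma\kappa^{|\beta|}K\qquad(|\beta|\le m).\tag{12}$$
For $k=1$ both bounds hold because $T=0$. Apply the second inequality of (8) to $T$, and then the first to $D_k^\beta T$. This gives
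$$\|D_k^\beta T\|_k\le C(m,K,C_*)\,\varepsilon_*^{1/(2m)}\qquad(|\beta|\le m-1).\tag{13}$$
We choose $\varepsilon_*$ so that the right side is at most $\min(\eta,1/2)$, and so that $C_*\varepsilon_*\le1/2$.

*Highest derivatives.* Theorem 3.1 now applies with $\gamma=\bar g_k$, $g=\tilde g_k$ and $X_i=\kappa^kV_{\beta_i}$. By (6) and (8), the norms $\|D_k^\beta\bar g_k\|_k$ are bounded. By (13), every factor in (5) with fewer than $m$ derivatives is bounded independently of $K$ and $C_*$. The only other term is the first one when $|\beta|=m$, and for it we use (12). Hence
$$\|D_k^\beta(F_{s_k}(\tilde g_k)-\bar g_k)\|_k\le L_1\Gamma\kappa^mK+K_0\le K/2+K_0\qquad(|\beta|\le m),$$
where $K_0$ does not depend on $K$ or $C_*$. We set $K=2K_0+2$. Appendix A deduces from (12) and (13) that, for $A$ large,
$$\big\|D_k^\beta\big(F_{s_k}(\tilde g_k)-g_k\big)\big\|_k\le s_k^2\le\varepsilon_k^2\qquad(|\beta|\le m).\tag{14}$$
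This proves the second part of (11).

*The error of one step.* By (7), (13) and $j_0<m$, the metric $\tilde g_k$ is $(B',j_0)$-regular at scale $cr_k$, where $B'$ depends only on the constants of Lemma 3.2. Lemma 2.1 and (14) give $|R_k|_k\le C_*s_k/r_k^2=C_*\varepsilon_k$, with $C_*$ determined by $d$, $B'$ and $c$. This completes the induction. Summing (10), and using $\bar g_j\le\delta_j^2g_0+h$, gives (9). It also gives $|E_k|_k\le C_*\varepsilon_*\le1/2$.

*Embedding.* The map $\Phi_k$ is an immersion because $g_k$ is positive definite. Let $\psi$ be a regular chart for $\bar g_k$ at scale $\sqrt{s_k}$, centered at $x$, and let $f=s_k^{-1/2}\Phi_k\circ\psi$. Then $Df(0)^\top Df(0)\ge I/8$, and $Df$ is bounded in $C^{1/2}$ by Theorem 3.1. So there is $c_1>0$, independent of $\varepsilon_*$, such that $\Phi_k(x)\ne\Phi_k(y)$ whenever $0<d_{\tilde g_k}(x,y)\le c_1\sqrt{s_k}$.

By (14) and the bounded diameter of $\bar g_k$, the discarded coordinates contribute $O(s_k^2)$ to squared distances. For all more distant pairs, (2) therefore gives
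$$|\Phi_k(x)-\Phi_k(y)|^2\ge8s_k\big(1-e^{-c_1^2/8}-C\varepsilon_k\big),$$
which is positive for small $\varepsilon_*$. Thus $\Phi_k$ is an injective immersion of a compact manifold.

*Distances.* Put $\zeta_k=\delta_k^2+C_*\sum_{j\le k}(1-\tau)^{k-j}\varepsilon_j$. Then $\zeta_k\to0$, and (9) gives
$$(1-\zeta_k)\,h\le g_k\le(1+\zeta_k)(h+2\delta_k^2g_0).\tag{15}$$
The length of a fixed Lipschitz curve $c$ in the metric $h+2\delta_k^2g_0$ decreases to $\mathrm{len}(\mathcal H\circ c)$. So the distances of these metrics decrease pointwise to $d_{\mathcal H}$. The limit is continuous, because $d_{\mathcal H}\le Cd_{g_0}$. By Dini's theorem the convergence is uniform, and (15) finishes the proof. ∎

In [1] the quotient map is written as a joint limit of many iterations and a small constant diffusion time. The theorem gives a regime in which the geometry converges in that limit.

**Corollary 4.2.** *Run $k$ steps of (3) with a constant time $s$ and a cutoff $\Lambda\ge As^{-1}\log(1/s)$. If $k\to\infty$ and $s\mu^{-k}\to0$, then $d_{g_k}\to d_{\mathcal H}$ uniformly.*

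*Proof.* The proof of (15) uses only the first $k$ times, and $\sum_{j\le k}\varepsilon_j\le s\mu^{-k}/(1-\mu)\to0$. ∎

### 4.2. The Limit for General Features

The *Reeb space* of $\mathcal H$ is the quotient of $\mathcal M$ in which each connected component of each level set becomes a point. It is not obvious that this equals $\mathcal R$, because a level set of a smooth map can be connected without being path connected. For Lipschitz maps on compact length spaces the corresponding statement is false, by an example of Petrunin [12].

We use smoothness in two ways. The first is Yomdin's method of polynomial approximation, together with the following fact [13, Chapter 4].

**(Y)** *Let $S$ be a subset of a ball of radius $R$ in $\mathbb R^q$, defined by at most $\nu$ polynomial equations and inequalities of degree at most $\nu$. Then $S$ has at most $C(q,\nu)$ connected components, and any two points of a component are joined inside it by a curve of length at most $C(q,\nu)R$.*

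The second is a variant of Sard's theorem, proved by the classical induction [14, §3].

**Lemma 4.3.** *Let $W$ be a smooth manifold and let $f:W\to\mathbb R$ be smooth. Suppose that $v:W\to\mathbb R$ satisfies $|v(c(1))-v(c(0))|\le\mathrm{len}(f\circ c)$ for every smooth curve $c$. Then $v$ maps the critical set of $f$ to a set of measure zero.*

*Proof.* We use induction on $e=\dim W$. If $e=0$ then $W$ is countable. For $e>0$ it suffices to work in one chart.

A critical point at which some derivative of $f$ of positive order is nonzero lies on one of the countably many hypersurfaces $\{\partial^\alpha f=0,\ d\,\partial^\alpha f\ne0\}$. It is also critical for the restriction of $f$ to that hypersurface, so the induction hypothesis covers these points.

It remains to treat the points where all derivatives of positive order vanish. Divide a compact cube into $O(r^{-e})$ cubes of side $r$. On a small cube containing such a point we have $|df|\le Cr^e$, so $v$ oscillates by at most $Cr^{e+1}$. The image of these cubes has measure $O(r)$, and we let $r\to0$. ∎

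**Theorem 4.4.** *Under the hypotheses of Theorem 4.1, the following hold.*

*(a) For every $\theta<1$ there is $C_\theta$ such that $d_{g_k}(x,y)\le C_\theta(1-\tau)^{\theta k/2}$ whenever $x$ and $y$ lie in the same component of a level set. For $x\neq y$ no such bound holds with $\theta>1$.*

*(b) The limit $\mathcal R$ is the Reeb space of $\mathcal H$.*

*(c) Suppose that $\mathcal N=\mathcal H(\mathcal M)$ is a smooth submanifold of $\mathbb R^n$, possibly with boundary, and give it its geodesic distance. Then $\mathcal H$ induces an isometry $\mathcal R\to\mathcal N$ if and only if every level set of $\mathcal H$ is connected.*

*Proof.* (a) Let $a=\mathcal H(x)$ and fix an integer $p>d$. Cover $\mathcal M$ by $O(r^{-d})$ closed coordinate cubes $Q$ of side $r\le1$. On $Q$, let $P$ be the Taylor polynomial of $\mathcal H$ of degree $p-1$ at the center $z_Q$. Then $|\mathcal H-P|\le br^p$ and $|D\mathcal H-DP|\le br^{p-1}$ on $Q$, with $b>0$ independent of $Q$ and $r$. The compact set
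$$S_Q=\{z\in Q:|P(z)-a|\le br^p\}$$
contains $Q\cap\mathcal H^{-1}(a)$. Apply (Y) to the rescaled graph
$$\Big\{\Big(\frac{z-z_Q}{r},\ \frac{P(z)-a}{br^p}\Big):z\in S_Q\Big\}.$$
It follows that $S_Q$ has a bounded number of components. Any two points of a component are joined by a curve $c$ with $\mathrm{len}_{g_0}c\le Cr$ and $\mathrm{len}(P\circ c)\le Cr^p$. Hence also $\mathrm{len}(\mathcal H\circ c)\le Cr^p$.

The components of all the $S_Q$ form a family of $O(r^{-d})$ closed sets covering $\mathcal H^{-1}(a)$. By connectedness, $x$ and $y$ are linked by a chain of distinct members of this family, each meeting the next. This gives a curve from $x$ to $y$ of $g_0$-length $O(r^{1-d})$ whose image under $\mathcal H$ has length $O(r^{p-d})$. Since $g_k\le2(\delta_k^2g_0+h)$, we obtain
$$d_{g_k}(x,y)\le C\big(\delta_kr^{1-d}+r^{p-d}\big).$$
Take $r$ comparable to $\delta_k^{1/(p-1)}$. The bound becomes $C\delta_k^{(p-d)/(p-1)}$, and $p$ may be chosen as large as we like. In the other direction, $g_k\ge\frac12\delta_k^2g_0$ gives $d_{g_k}\ge\delta_kd_{g_0}/\sqrt2$.

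(b) By (a) and Theorem 4.1, $d_{\mathcal H}$ vanishes on each component of each level set. Conversely, let $d_{\mathcal H}(x,y)=0$. For each $t>0$, the component of $\{|\mathcal H-\mathcal H(x)|\le t\}$ containing $x$ also contains $y$. These components are nested, compact and connected. Their intersection is therefore a connected subset of a level set, and it contains $x$ and $y$. So the natural map from the Reeb space to $\mathcal R$ is a continuous bijection from a compact space to a Hausdorff space, and hence a homeomorphism.

(c) Necessity follows from (b). For sufficiency, fix $x_0$ and put $v=d_{\mathcal H}(x_0,\cdot)$. By (b), $v=u\circ\mathcal H$ for a function $u$ on $\mathcal N$, and $u$ is continuous because $\mathcal M$ is compact. We show that $u$ is 1-Lipschitz. This gives $d_{\mathcal H}(x_0,x)\le d_{\mathcal N}(\mathcal H(x_0),\mathcal H(x))$, and the opposite inequality is immediate.

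Let $\sigma:I\to\mathcal N$ be an embedded open arc of unit speed, lying in the interior of $\mathcal N$ and transverse to $\mathcal H$. Then $W=\mathcal H^{-1}(\sigma(I))$ is a manifold, and $f=\sigma^{-1}\circ\mathcal H:W\to I$ is smooth and onto. The functions $f$ and $v|_W$ satisfy the hypothesis of Lemma 4.3.

Put $w=u\circ\sigma$, and let $O\subset I$ be the image under $f$ of its regular points. The set $O$ is open, and near each of its points $f$ has a smooth section. So $w$ is locally 1-Lipschitz on $O$. The set $w(I\setminus O)$ lies in the image under $v$ of the critical set of $f$, so it has measure zero. For $[t,t']\subset I$, the interval $w([t,t'])$ therefore has measure at most $t'-t$. Hence $|w(t')-w(t)|\le t'-t$.

By the parametric transversality theorem, almost every small translate of a line segment in an interior chart of $\mathcal N$ is transverse to $\mathcal H$. By continuity, the change of $u$ along any such segment is at most its length. Every smooth curve in $\mathcal N$ can be approximated, together with its length, by chains of these segments. So $u$ is 1-Lipschitz. ∎

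For a submersion with connected fibers there is also a rate for all distances. Lift a shortest path of $\mathcal N$ horizontally, and then move inside the final fiber. The resulting curve has bounded $g_0$-length, so (15) gives
$$\big|d_{g_k}(x,y)-d_{\mathcal N}(\mathcal H(x),\mathcal H(y))\big|\le C(\delta_k+\zeta_k).$$

### 4.3. Examples

We begin with examples from [1]. On a torus of revolution, each of the two angles defines a submersion onto the unit circle with connected fibers, so the IDM converges to that circle. On the unit sphere, a coordinate function has connected level sets, so the IDM converges to $[-1,1]$. This case was examined only numerically in [1]. In contrast, the feature $(\cos2\phi,\sin2\phi)$ on the torus has disconnected level sets. Its limit is a circle of length $4\pi$, which covers the feature circle twice.

The next example shows that the range $\mu<1-\tau$ for submersions cannot be enlarged, even for a Riemannian product.

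**Proposition 4.5.** *Let $\mathcal M=(\mathbb R/2\pi\mathbb Z)^2$, $g_0=dy^2+dz^2$ and $\mathcal H=(\cos y,\sin y)$. Take $\Lambda_k=\infty$ and $s_k=s\rho^k$, where $0<\rho\le1$ and $s$ is sufficiently small. If $\rho<1-\tau$, the IDM converges to the unit circle. If $\rho\ge1-\tau$, then $\mathrm{diam}(\mathcal M,g_k)\to\infty$.*

*Proof.* The first claim follows from Theorems 4.1 and 4.4 with $\rho<\mu<1-\tau$. For the second, define
$$\Theta(u)=\sqrt{u/\pi}\sum_{j\in\mathbb Z}e^{-uj^2}=\sum_{j\in\mathbb Z}e^{-\pi^2j^2/u},$$
$$\Xi(u)=2u\sqrt{u/\pi}\sum_{j\in\mathbb Z}j^2e^{-uj^2}=\sum_{j\in\mathbb Z}\Big(1-\frac{2\pi^2j^2}{u}\Big)e^{-\pi^2j^2/u}.$$
The first identity is Poisson summation, and the second follows from $\Xi=\Theta-2u\Theta'$. We have $0<\Xi<1$. Indeed, for $u\le2\pi^2$ the upper bound is clear from the last series, and for $u\ge3/2$ the first series shows that $\Xi$ is decreasing.

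The heat kernel of a flat product factors. Hence $g_k=a_kdy^2+b_kdz^2$ with constants $a_k$ and $b_k$. Put
$$\tilde a_k=(1-\tau)a_{k-1}+\tau,\qquad \tilde b_k=(1-\tau)b_{k-1},\qquad u_k=2s_k/\tilde a_k,\qquad v_k=2s_k/\tilde b_k.$$
Then
$$a_k=\tilde a_k\,\Xi(u_k)\Theta(v_k),\qquad b_k=\tilde b_k\,\Xi(v_k)\Theta(u_k),\qquad \frac{v_{k+1}}{v_k}=\frac{\rho}{(1-\tau)\,\Xi(v_k)\Theta(u_k)}.$$
Note that $u_k\le2s\rho^k/\tau$. We claim that $v_k\to\infty$.

If $\rho=1$, this holds as soon as $(1-\tau)\Theta(2s/\tau)<1$. If $1-\tau\le\rho<1$, the product $\prod_j\Theta(u_j)$ converges, and the sequence $v_k\prod_{j<k}\Theta(u_j)$ increases with successive ratios at least $1/\Xi(v_k)$. If this sequence were bounded, $v_k$ would tend to some $v\in(0,\infty)$ and the ratios would tend to $1$. This contradicts $\Xi(v)<1$, and the claim follows.

Finally, $\Xi(u_k)$ is bounded below, so $a_k\ge\tau\,\Xi(u_k)\sqrt{v_k/\pi}\to\infty$. ∎

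Thus, at a fixed diffusion time, the IDM can diverge even when all eigenfunctions are computed exactly. This statement concerns the rescaling by the true dimension $d$. The implementation in [1] uses a locally estimated dimension instead, and we make no claim about that variant.

The last example shows that critical points force the smaller value $\mu=(1-\tau)^2$ in the estimate (9).

**Proposition 4.6.** *Let $\mathcal M$ be the unit sphere $S^d$ with $d\ge3$, let $\mathcal H(x)=x_1$, and let $\mu=(1-\tau)^2$. Under the hypotheses of Theorem 4.1 for the first $k$ steps, with $\varepsilon_*$ small enough,*
$$\frac13\sum_{j\le k}\frac{s_j}{(1-\tau)^{2j}}\ \le\ |g_k-\bar g_k|_{\bar g_k}\ \le\ C_*\sum_{j\le k}\frac{s_j}{(1-\tau)^{2j}}.$$

*Proof.* The upper bound follows from (10) and (11). The metric $\bar g_j$ is that of the ellipsoid with semi-axes $1,\delta_j,\dots,\delta_j$. At the pole $x_1=1$ all its sectional curvatures equal $\delta_j^{-4}=r_j^{-2}$. By (7) and (13), the curvature of $\tilde g_j$ differs from that of $\bar g_j$ by $O(\varepsilon_*^{1/(2m)}r_j^{-2})$. So (1) and (14) give, at the pole,
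$$R_j\ge\Big(\frac{(d-1)(d-2)}3-C\varepsilon_*^{1/(2m)}\Big)\varepsilon_j\,\bar g_j\ge\frac13\varepsilon_j\,\bar g_j.$$
At the pole $h=0$, so $(1-\tau)^{k-j}\bar g_j=\bar g_k$ there. Summing (10) gives the lower bound. ∎

## 5. Conclusion

With suitably decreasing diffusion times, the IDM converges for every smooth feature on a closed manifold. The limit does not depend on the initial geometry of the data. It is the Reeb space of the feature, and it coincides with the feature manifold exactly when the level sets are connected. For submersions and geometrically decreasing times, the ratio $1-\tau$ is the exact threshold for guaranteed convergence.

Several questions remain. For features with critical points, Proposition 4.6 shows that our condition is sharp for uniform control of the metric tensor. We do not know whether the distances still converge in general for $s_k=s\rho^k$ with $(1-\tau)^2\le\rho<1-\tau$. Data manifolds with boundary, such as the annulus in [1], need a different argument, because Neumann eigenfunctions do not give an immersion at the boundary. Finally, we have not estimated how many samples are needed to carry out $k$ steps of (3) with graph Laplacians and estimated derivatives.

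## Appendix A. Truncation to Finitely Many Coordinates

We prove (14). Write $s=s_k$, $g=\tilde g_k$ and $\Lambda=\Lambda_k$. In this appendix $C^{m,1/2}$ norms are taken in the fixed atlas of Lemma 3.2. The exponents $b_1,b_2,\dots$ may depend on $m$ and $K$, but not on $k$, $s$, $A$ or $\varepsilon_*$. Since $s\le1/2$, constant factors can be absorbed into powers of $s$.

We have $\sqrt s\le r_k\le\min(\delta_k,\kappa^k)$ and $\delta_k^2g_0\le\bar g_k\le Cg_0$. The Christoffel symbols of $\bar g_k$ in the fixed atlas are $O(\delta_k^{-2})$. Hence the norms $\max_{|\beta|\le m}\|D_k^\beta T\|_k$ and $\|T\|_{C^{m,1/2}}$ agree up to a factor $s^{-b_1}$. By (6), (12) and (13),
$$g\ge s^{b_2}g_0,\qquad \|g\|_{C^{m,1/2}}\le s^{-b_2}.$$

Consider the eigenvalue equation in divergence form,
$$\partial_a\big(\sqrt{\det g}\,g^{ab}\partial_b\varphi_i\big)=-\lambda_i\sqrt{\det g}\,\varphi_i.$$
Near any point, make a linear change of coordinates so that $g$ is the identity at that point. Then dilate a ball of radius $(s/(1+\lambda_i))^{b_3}$ to unit size. For $b_3$ large, the resulting equation is uniformly elliptic, with coefficients uniformly bounded in $C^{m,1/2}$. The interior Schauder estimate and $\|\varphi_i\|_{L^2(dV_g)}=1$ give
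$$\|\varphi_i\|_{C^{m+1,1/2}}\le\big((1+\lambda_i)/s\big)^{b_4}.$$

Comparison with $g_0$ through the min–max principle, together with Weyl's law for $g_0$, gives $\lambda_i\ge s^{b_5}i^{2/d}$. Therefore
$$\|F_s(g)-F_{s,\Lambda}(g)\|_{C^{m,1/2}}\le Ce^{-s\Lambda}\sum_{i\ge1}e^{-s\lambda_i}\Big(\frac{1+\lambda_i}{s}\Big)^{2b_4}\le s^{-b_6}e^{-s\Lambda}.$$
Since $e^{-s\Lambda}\le s^A$, the choice $A=b_1+b_6+2$ proves (14). ∎
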